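# Short Counting Proofs for Identifying Workers and Idlers by Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing lets a requester separate workers from idlers when only the output of whole teams can be graded. Ojha and Talukdar (2016) stated two theorems for a population of $N$ participants with $K$ idlers. One concerns finding $L$ workers from noiseless grades, and the other concerns finding idlers from noisy grades. We give short, self-contained proofs of both in their stated setting of fixed $N$ and $K$. The noisy theorem needs the non-degeneracy conditions $K\ge2$ and noise probabilities below one. Each proof counts the objects that an error must leave behind and applies Markov's inequality. We also show that two stronger readings fail as the population grows: the noiseless task count $K\log\frac{N}{N-L}$ can be too small by a factor of $e$, and the noisy error exponent cannot be independent of $N$ and $K$.

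## Introduction

When a team of crowd participants writes an article, the requester can judge the article but can seldom tell who did the work. Ojha and Talukdar (2016), referred to below as OT, treat this as a group testing problem. Their algorithms Red-CoCo and Red-CoBa form random teams and use the team grades to classify part of the population. OT state one theorem for each algorithm, and we prove both.

Existing analyses of the Red-CoCo design have two stages. A Chernoff bound controls the number of satisfactory teams, and a coupon collector estimate controls the number of distinct people on them. OT's analysis of Red-CoBa uses Bayes' rule, variance calculations, Bernstein's inequality, a union bound over subsets of idlers, and approximations of binomial coefficients.

We replace these steps by one observation: *an error produces many witnesses at once*. If Red-CoCo finds too few workers, then many small sets of workers were missed entirely. If Red-CoBa lists a worker as an idler, then that worker scored no higher than any idler left off the list. The probability of one witness can be bounded by looking at a single task, and Markov's inequality does the rest.

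This paper contributes:

- A one-stage proof of the Red-CoCo theorem, with no coupon collector estimate and no concentration inequality.
- A proof of the Red-CoBa theorem that handles the list of workers and the list of idlers together, for every nonnegative score weight.
- Two short lower bounds showing how the constants in these theorems must be read.

We begin with earlier work, the model and the two random designs. We then state the theorems and discuss their limits. Complete proofs are in the Appendix.

## Related Work

**Group Testing** originates with Dorfman (1943), and Aldridge, Johnson, and Scarlett (2019) survey it. The noise model used here is that of Atia and Saligrama (2012). Eppstein, Goodrich, and Hirschberg (2013) study the detection of idle members in teams of two.

**Subsets from Noiseless Tests.** The two-stage analysis is due to Chan et al. (2014). Apart from OT, the result closest to our Theorem 1 is Theorem 2 of Bharadwaja and Murthy (2024). It treats the same design by combining a subset coupon collector lemma with a Chernoff bound and dividing the allowed error between them. Our proof needs none of these three steps.

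Counting missed items is familiar for other designs. The first moment is used by Aldridge, Johnson, and Scarlett (2019, Section 5.1) and by McMorrow and Scarlett (2025). For Bernoulli designs, Yu, Daly, and Johnson (2022) compute all falling moments, and Bharadwaja and Murthy (2024, Theorem 1) take a union bound over missed sets. Applying Markov's inequality to a count of $s$-element subsets is also a known device (Schmidt, Siegel, and Srinivasan 1995; Linial and Luria 2014). Our observation is that this device alone proves the Red-CoCo theorem, and that taking $s$ proportional to $K$ gives an exponent that does not shrink with $K$.

**Subsets from Noisy Tests.** The Red-CoBa score, and its guarantee for finding workers, come from Sharma and Murthy (2015). Comparing the scores of one worker and one idler is standard. OT do so, as do Li et al. (2026) for quantitative tests. We bound this comparison by the exponential moment method (Chernoff 1952). The simplification comes from counting misordered pairs, and from rescaling the score so that its weight drops out of the calculation.

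## Problem Formulation

**Notations:** The $N$ participants consist of a fixed, unknown set $\mathcal N_I$ of $K\ge1$ idlers and a set $\mathcal N_W$ of $n=N-K>K$ workers. There are $M\ge1$ tasks. We set $X_{lj}=1$ if participant $j$ joins task $l$, and $X_{lj}=0$ otherwise. A task *passes* if its grade is $Y_l=0$ and *fails* if $Y_l=1$. Without noise, a task passes exactly when its team contains no idler.

The requester seeks $L$ workers and, in the noisy setting, also $D$ idlers. Here $1\le L\le n$ and $1\le D\le K$. We write
$$r=n-L+1,$$
so that finding fewer than $L$ workers means missing at least $r$. Logarithms are natural.

**Noisy Variants:** Each idler on a team escapes notice with probability $u$, and each task raises a false alarm with probability $q$, where $0\le u,q<1$. These random choices are independent of one another and of $X$. A task fails if it raises a false alarm or some idler on its team is noticed.

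## Quality Estimation of All Participants

The subset algorithms inherit their designs from two algorithms that classify everyone. In both designs the tasks are independent and identically distributed.

### Noiseless Group Tests

**Coupon Collector (CoCo)** forms each team from $g$ uniform draws with replacement. It returns the set $S_W$ of all members of passing teams, each of whom must be a worker. A task passes with probability
$$\rho=(n/N)^g.$$
OT choose $g=1/\log(N/n)$, which gives $\rho=1/e$. This choice satisfies $g\ge n/K$, because $\log(1+K/n)\le K/n$. Rounding it up to an integer keeps $g\ge n/K$ and gives $n/(eN)<\rho\le1/e$.

### Noisy Group Tests

**Column Based (CoBa)** draws the entries of $X$ independently from the Bernoulli distribution with mean $p$. For a weight $\psi\ge0$, participant $j$ receives the score
$$\mathcal T(j)=\sum_{l=1}^M X_{lj}\bigl(1-Y_l-\psi Y_l\bigr).$$
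OT choose $p=1/K$ and a particular $\psi$. We allow any $0<p<1$ and any $\psi\ge0$, which covers their choice for all $K\ge2$. For $K=1$ their choice puts everyone on every team, so the grades say nothing about individuals.

## Quality Estimation of Sub-Sets of Participants

### Subsets in Noiseless Group Tests

**Red-CoCo** runs CoCo and succeeds if $|S_W|\ge L$. According to OT's Theorem 1, for fixed $N$ and $K$ it requires $M\ge K\log\frac N{N-L}$ tasks, and its error probability decays exponentially in $M$. That wording describes a necessary condition, whereas their proof argues sufficiency up to a constant factor. We prove the decay and treat both directions.

**Theorem 1.** *Run Red-CoCo with an integer $g\ge n/K$.*

*(a) For every $M\ge 1$ and every integer $1\le s\le r$,*
$$\mathbb P(|S_W|<L)\le\left[\frac{n-s+1}{r-s+1}\,\exp\Bigl(-\frac{\rho M}{K+s}\Bigr)\right]^s.\tag{1}$$
*In particular, the error probability is at most $\frac nr\,e^{-\rho M/(K+1)}$.*

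*(b) Let $L<N-2K$ and $0<\epsilon<1$. The error probability is at most $e^{-\epsilon^2\rho M/2}$ whenever*
$$M\ge\eta\,K\log\frac N{N-L},\qquad\text{where }\ \eta=\frac{1+\epsilon+1/K}{(1-\epsilon)\rho}\cdot\frac{N-L}{N-L-2K}.$$

*(c) The success probability is at most $\frac nL(1-e^{-M/K})$. Hence an error probability of at most $K/N$ requires $M\ge K\log\frac N{N-L}$.*

The proof of (a) counts the $s$-element sets of workers that $S_W$ misses entirely. Part (b) is a substitution into (a), and part (c) counts the workers found.

For every $L$, the case $s=1$ gives exponential decay beyond $\frac{K+1}{\rho}\log\frac nr$ tasks. With OT's choice of $g$, this is of the order that their appendix derives before replacing $N-K$ by $N$. With the same choice, $\eta\to e\frac{1+\epsilon}{1-\epsilon}$ when $K\to\infty$ and $K=o(N-L)$. By comparison, the error bound in OT's appendix exceeds one until $M$ is of order $K\log n$.

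### Subsets in Noisy Group Tests

**Red-CoBa** sorts the participants by score, breaking ties arbitrarily. It returns the top $L$ as $S_W$ and the bottom $D$ as $S_I$. To recall OT's claim, put
$$\Delta=\frac1r\log\Bigl[K\binom n{L-1}\Bigr],\qquad \gamma=\frac u{1-(1-u)p},\qquad \lambda'=\frac{c_3(1-\gamma)^2(1+\psi)(1-q)}{1-u},$$
where $c_3>0$ is a constant that they leave unspecified. Their Theorem 2 fixes $N$ and $K$ and assumes
$$M\ge\frac{K\Delta}{\lambda'},\qquad D\le K+1-\frac{\log(n-L)}\Delta.\tag{2}$$
It concludes that $S_I$ contains only idlers with probability at least $1-e^{-c_1M}$, for some $c_1>0$. Part (b) below gives this conclusion whether or not (2) holds.

**Theorem 2.** *Run Red-CoBa with $0<p<1$, $\psi\ge0$ and $0\le u,q<1$. Put*
$$\delta=(1-u)(1-q)\bigl(1-(1-u)p\bigr)^{K-1},\qquad c=\frac{p(1-p)\delta^2}{8}.$$

*(a) For every $M\ge1$,*
$$\mathbb P(S_I\not\subseteq\mathcal N_I)\le\frac{nK}{K-D+1}\,e^{-cM},\qquad \mathbb P(S_W\not\subseteq\mathcal N_W)\le\frac{nK}{r}\,e^{-cM}.$$

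*(b) There is $c_1>0$, depending only on $N,K,p,u,q$, such that for every $M\ge1$, $L\le n$ and $D\le K$, both lists are correct with probability at least $1-e^{-c_1M}$.*

The proof counts the worker–idler pairs whose scores are out of order.

For $p=1/K$ with $K\ge2$, we have $p(1-p)\ge1/(2K)$ and $(1-1/K)^{K-1}\ge1/e$. Therefore
$$c\ge\frac{(1-u)^2(1-q)^2}{16e^2K}.$$
Once $M\ge\frac2c\log\frac{nK}{K-D+1}$, part (a) gives the explicit exponent $c/2$ for the list of idlers.

## Discussion on Relevance and Limitations

**Relevance to earlier bounds:** Since $\binom n{L-1}=\binom nr\ge(n/r)^r$, we have $\log(n/r)\le\Delta$. By Theorem 2(a), for any $c_0>0$, the list of workers is wrong with probability at most $K^{-c_0}$ once $M\ge(\Delta+(1+c_0)\log K)/c$. For $p=1/K$ and fixed $u,q,c_0$, this is $O(K\Delta+K\log K)$ tasks. The same count of pairs thus recovers the order of the bound in Theorem 1 of Sharma and Murthy (2015).

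**Limitations of the original statements:** OT state both theorems for fixed $N$ and $K$. One might hope that their task counts, exactly as printed, also ensure success in growing populations. They do not.

**Proposition 3.**

*(a) Let $K\to\infty$, $K/N\to0$ and $L/N\to\alpha\in(0,1)$. For any choice of $g$, if Red-CoCo succeeds with probability tending to one, then $M\ge(e-o(1))K\log\frac N{N-L}$.*

*(b) Fix $u,q<1$ and $c_3>0$, and take $p=1/K$ and any $\psi\ge0$. There are parameters satisfying (2), with $M\to\infty$, for which every decoder's probability of naming $D$ idlers correctly tends to zero when the idler set is uniformly random.*

By (a), the limiting factor $e$ in Theorem 1(b) is best possible in that regime.

By (b), when $c_3$ is an absolute constant, no proof of OT's Theorem 2 can make $c_1$ independent of $N$ and $K$. Their appendix suggests a larger exponent than ours because it multiplies the probabilities of $K-D+1$ score comparisons. Those comparisons all involve the same worker and are not independent, and we do not claim that exponent.

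Part (b) adapts the standard counting bound of group testing (Aldridge, Johnson, and Scarlett 2019). Bshouty and Haddad-Zaknoon (2023) give lower bounds for the related problem of detecting some of the defective items from noiseless tests.

## Conclusion

Both subset guarantees follow from a calculation for one task and a count of witnesses. The witnesses are missed sets of workers for Red-CoCo and misordered pairs for Red-CoBa. The resulting error bounds are explicit and hold for every number of tasks. We have not tried to optimize the constant $c$ in the noisy case.

## Appendix

**Proof of Theorem 1.** (a) Fix a set $R$ of $s$ workers. Given that a task passes, its $g$ draws are independent and uniform over the $n$ workers. Since $g\ge n/K$, the task passes and includes a member of $R$ with probability
$$\rho\bigl(1-(1-s/n)^g\bigr)\ \ge\ \rho\bigl(1-e^{-s/K}\bigr)\ \ge\ \frac{\rho s}{K+s}.$$
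The tasks are independent, so $R$ is disjoint from $S_W$ with probability at most $e^{-\rho sM/(K+s)}$. If $|S_W|<L$, then at least $r$ workers are missed, and so at least $\binom rs$ sets $R$ are disjoint from $S_W$. By Markov's inequality,
$$\mathbb P(|S_W|<L)\le\frac{\binom ns}{\binom rs}\,e^{-\rho sM/(K+s)}.$$
The ratio equals $\prod_{t=0}^{s-1}\frac{n-t}{r-t}$, whose last factor is the largest. This proves (1).

(b) Take $s=\lceil\epsilon K\rceil\le K$ and $\kappa=\frac{N-L}{N-L-2K}\ge1$. Then $r-s+1\ge N-L-2K>0$, so $s\le r$ and
$$\frac{n-s+1}{r-s+1}=1+\frac{L-1}{r-s+1}\le1+\frac{\kappa L}{N-L}\le\Bigl(\frac N{N-L}\Bigr)^{\kappa}\le\exp\Bigl(\frac{(1-\epsilon)\rho M}{K+s}\Bigr).$$
The last step uses the hypothesis on $M$ and $K+s\le(1+\epsilon+1/K)K$. Now (1) bounds the error by $e^{-\epsilon\rho Ms/(K+s)}$, and $s/(K+s)\ge\epsilon/2$.

(c) A task places worker $j$ in $S_W$ exactly when its team contains $j$ and no other member of $\mathcal N_I\cup\{j\}$. The $K+1$ members of this set are equally likely to be its sole representative on the team, so this has probability at most $1/(K+1)$. Hence
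$$\mathbb E|S_W|\le n\Bigl(1-\Bigl(\frac K{K+1}\Bigr)^M\Bigr)\le n\bigl(1-e^{-M/K}\bigr),$$
and Markov's inequality gives the bound on the success probability. If that probability is at least $n/N$, then $1-e^{-M/K}\ge L/N$, which rearranges to the stated condition. ∎

**Proof of Theorem 2.** (a) Call an idler $i$ and a worker $j$ *misordered* if $\mathcal T(j)\le\mathcal T(i)$. For a fixed pair, the definition of the score gives
$$\frac{\mathcal T(j)-\mathcal T(i)}{1+\psi}=\sum_{l=1}^MV_l,\qquad V_l=(X_{li}-X_{lj})\Bigl(Y_l-\frac1{1+\psi}\Bigr).$$
The $V_l$ are independent and identically distributed. Since $|V_l|\le|X_{li}-X_{lj}|\le1$, we have $\mathbb EV_l^2\le2p(1-p)$.

Adding idler $i$ to a team changes a pass into a failure exactly when $i$ is noticed, no other idler is present and noticed, and there is no false alarm. This has probability $\delta$, so
$$\mathbb P(Y_l=1\mid X_{li}=1)-\mathbb P(Y_l=1\mid X_{li}=0)=\delta.$$
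Both $X_{li}$ and $X_{lj}$ have mean $p$, and $X_{lj}$ is independent of $Y_l$. Therefore
$$\mathbb EV_l=\mathbb E\bigl[(X_{li}-p)Y_l\bigr]=p(1-p)\delta.$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\delta V_l/4}\le1-\frac{p(1-p)\delta^2}4+\frac{2p(1-p)\delta^2}{16}=1-c.$$
A misordered pair has $\prod_le^{-\delta V_l/4}\ge1$, which has probability at most $(1-c)^M$ by Markov's inequality. So the number $Z$ of misordered pairs satisfies
$$\mathbb EZ\le nKe^{-cM}.$$

If $S_I$ contains a worker, then at least $K-D+1$ idlers lie outside $S_I$. Each is misordered with that worker, so $Z\ge K-D+1$. Likewise, if $S_W$ contains an idler, then at least $r$ workers lie outside $S_W$, so $Z\ge r$. Markov's inequality gives both bounds.

(b) Both lists are correct when $Z=0$. A task consists of exactly the $n$ workers and passes with probability $b=(1-q)p^n(1-p)^K>0$. If every task does so, then $Z=0$. Hence
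$$\mathbb P(Z\ge1)\le\beta_M:=\min\{1-b^M,\ nKe^{-cM}\}.$$
The numbers $-\frac1M\log\beta_M$ are all positive, and all but finitely many exceed $c/2$. Their infimum is the required $c_1>0$. ∎

**Proof of Proposition 3.** (a) A task places a given worker in $S_W$ with probability
$$a=\rho\bigl(1-(1-1/n)^g\bigr)\le\frac{g\,e^{-gK/N}}n\le\frac N{enK}=\frac{1+o(1)}{eK}.$$
By Markov's inequality, a success probability tending to one forces $n(1-(1-a)^M)\ge(1-o(1))L$. Thus $(1-a)^M\le1-\alpha+o(1)$, and taking logarithms gives the claim.

(b) Let $m\to\infty$ and take
$$n=4m^2,\qquad K=2m,\qquad L=2m^2+1,\qquad D=m,\qquad M=\lceil K\Delta/\lambda'\rceil+m.$$
Then $\Delta\to2\log2$. Also $\gamma\to u$, so $\lambda'$ is bounded away from zero. Hence (2) holds for large $m$, and $m\le M=O(m)$.

Condition on $X$ and on any random choices of the decoder, which are independent of $\mathcal N_I$. The decoder then has at most $2^M$ possible outputs, one for each vector of grades. A fixed set of $D$ people lies inside the uniformly random set $\mathcal N_I$ with probability $\binom KD/\binom ND\le(K/N)^D$. The success probability is therefore at most
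$$2^M(K/N)^D\le2^{O(m)}(2m)^{-m},$$
which tends to zero. ∎
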